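# The Price of Variance Weighting under Misspecification in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent guarantees for offline reinforcement learning (RL) with nonlinear function approximation are expressed through a variance-weighted $D^2$-divergence. They assume Bellman completeness up to an error $\epsilon$, and the existing analysis needs $\epsilon$ to be of order $1/K$ for $K$ episodes. In this paper, we determine how such guarantees must depend on $\epsilon$. Let $H$ be the horizon, $N$ the class size and $\kappa$ the coverage constant. Beyond a burn-in, the minimax suboptimality over instances with total divergence at most $B$ is, up to absolute constants,
$$\min\Big\{\big(\sqrt{\log N}+\epsilon\sqrt K\big)B,\ \ \frac{H}{\sqrt\kappa}\Big(\Gamma\sqrt{\frac{\log N}{K}}+\epsilon\Big)\Big\},\qquad \Gamma=\min\{H,\sqrt{H/\kappa}\}.$$
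The variance-weighted bound survives unchanged up to $\epsilon\asymp\sqrt{\log N/K}$. A constant factor above this level, any additive correction to it must be as large as the entire worst-case rate. Consequently, every algorithm that retains the bound has a misspecification coefficient at least of order $\Gamma$ times that of unweighted least squares. We also prove that adaptation to an unknown $\epsilon$ is impossible. One pessimistic value iteration algorithm matches these lower bounds.

## 1 Introduction

Offline RL seeks a good policy using only logged episodes. Its sharpest guarantees are instance-dependent: they charge only for uncertainty along the optimal trajectory, and they extract more information from transitions of small variance. Yin et al. (2022) and Xiong et al. (2023) developed such guarantees for linear Markov decision processes (MDPs). Di, Zhao, He and Gu (2024) extended them to general function classes. Under uniform coverage, their algorithm PNLSVI satisfies
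$$V_1^*(s)-V_1^{\hat\pi}(s)\le\tilde O(\sqrt{\log N})\,\mathcal B_1(s),\tag{1}$$
where $\mathcal B_1(s)$ is the expected sum of variance-weighted divergences along the optimal trajectory.

The function class is assumed to contain every Bellman backup up to an error $\epsilon$. This error does not appear in (1), but the squared confidence radius in the proof contains a term of order $KH\epsilon$. Thus (1) is established for $\epsilon=\tilde O(\log N/(KH))$. Unweighted least squares loses only $O(H\epsilon/\sqrt\kappa)$ to misspecification, so one might hope that adding this term to (1) handles every $\epsilon$. This leads to the following question:

*How much misspecification can the variance-weighted bound tolerate, and what must replace it beyond that level?*

We settle both parts up to absolute constants, with three contributions.

- **An optimal algorithm.** Adding $K\epsilon^2/\log N$ to the estimated variances, while keeping the confidence radius fixed, attains the rate in the abstract. This extends (1) to $\epsilon\lesssim\sqrt{\log N/K}$. A fallback regression retains the optimal worst-case rate when the supplied value of $\epsilon$ is too small.
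- **A matching lower bound.** For any algorithm, a guarantee $\rho\sqrt{\log N}\,\mathcal B_1+AH\epsilon/\sqrt\kappa$ requires $\rho A\gtrsim\Gamma$, and this frontier is attained. The hoped-for additive bound is therefore false. A gap remains with three states, two actions, a linear class and a uniform behavior policy.
- **Impossibility of adaptation.** An algorithm that attains (1) on nearly well-specified instances incurs the worst-case error on an instance with $\epsilon=\tilde O(\sqrt{\log N/K})$ and with $\mathcal B_1$ of the smallest possible order.

**Notation:** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide only such constants. The notation $\tilde O$ also hides logarithms. We write $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$, $[m]=\{1,\dots,m\}$, and $n=\log N$.

## 2 Related Work

**Variance-weighted regression in RL.** Zhou et al. (2021) used inverse-variance weights in online RL. Min et al. (2021), Yin et al. (2022) and Xiong et al. (2023) brought them to offline linear MDPs. The closest work is Di et al. (2024), whose setting, divergence and two-phase design we adopt. The pessimism argument is due to Jin et al. (2021). Zhou and Gu (2022) enlarge the variances by an uncertainty term to sharpen concentration, and Ye et al. (2023) use uncertainty weights against corruption. Xi and Xie (2026) settle the worst-case horizon dependence under exact completeness and concentrability. To our knowledge, no earlier lower bound relates variance-dependent offline guarantees to the completeness error.

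**Misspecification in RL.** A standard remedy enlarges the confidence radius by a multiple of $\epsilon\sqrt K$ (Jin et al., 2020). Lattimore et al. (2020) and Amortila et al. (2023) study the unavoidable amplification of approximation error by linear features. Amortila et al. (2024) avoid amplification under bounded density ratios. Golowich and Moitra (2024) obtain a tight $\sqrt\epsilon$ dependence for inherent Bellman error under single-policy coverage. The amplification studied here has a different source, since it persists when all density ratios are bounded by a constant.

**Efficiency and robustness in statistics.** The conflict between these goals is classical (Bickel, 1984). Armstrong and Kolesár (2021) show that misspecification changes the optimal weighting of moment conditions and limits the adaptivity of confidence intervals. Our weights and our adaptation result are analogues for policy learning. Comparing an efficient estimator with a robust one goes back to Hausman (1978). Our lower bound uses the mixture method (Ingster and Suslina, 2003), and the logarithmic cost of a union of subspaces is familiar from Cai and Low (2004).

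## 3 Preliminaries

Consider an episodic MDP with countable state space $\mathcal S$, finite action space, deterministic rewards $r_h\in[0,1]$ and kernels $P_h$, for $h\in[H]$. Policies are Markov and may be randomized. Write $z=(s,a)$. For $V:\mathcal S\to\mathbb R$, let $P_hV(z)$ and $\mathrm{Var}_hV(z)$ be the mean and variance of $V$ at the next state, and let $\mathcal T_hV=r_h+P_hV$. Fix any optimal policy $\pi^*$ and put $\mathrm{SubOpt}(s)=V_1^*(s)-V_1^{\hat\pi}(s)$.

**Offline data:** The learner receives $2K$ independent episodes from a behavior policy $\mu$ with a fixed initial distribution. The law of the pair at stage $h$ is $d_h^\mu$. The episodes form two halves $\mathcal D$ and $\bar{\mathcal D}$, with pairs $z_h^k$ and $\bar z_h^k$ for $k\in[K]$.

**Function approximation:** The learner is given classes $\mathcal F_h$ of bounded functions of $z$, with $|\mathcal F_h|\le N$. Let $\mathcal U_h=\{f-f':f,f'\in\mathcal F_h\}$.

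**Assumption 3.1 ($\epsilon$-completeness).** For each $h$ and each $V:\mathcal S\to[0,H]$, some $f_V\in\mathcal F_h$ satisfies $\|f_V-\mathcal T_hV\|_\infty\le\epsilon$.

**Assumption 3.2 (uniform coverage).** For a constant $\kappa\in(0,1]$, all $h$ and all $u\in\mathcal U_h$, we have $\mathbb E_{d_h^\mu}[u^2]\ge\kappa\|u\|_\infty^2$.

An *instance* consists of an MDP, a behavior policy and classes satisfying Assumption 3.2. A finite class cannot be $0$-complete. We therefore call an instance *nearly exact* if it is $K^{-2}$-complete.

**Remark 3.3.** Di et al. (2024) also assume completeness for the second moment $\mathbb E[(r_h+V(s'))^2\mid z]$. Their classes have range $O(H)$, so we read this moment as divided by $H+1$, in agreement with the unit-range assumption of Agarwal et al. (2023). Our upper bound does not use this assumption. Our hard instances satisfy it and have $[0,H+1]$-valued classes.

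**Definition 3.4 (Di et al., 2024).** Fix any $\lambda\in(0,1]$. For a positive function $\sigma^2$, let
$$D_h^2(z;\sigma^2)=\max_{u\in\mathcal U_h}\frac{u(z)^2}{\sum_{k}u(z_h^k)^2/\sigma^2(z_h^k)+\lambda}.$$

For a variance floor $\tau\ge1$, define
$$\mathcal B_\tau(s)=\sum_{h=1}^H\mathbb E_{\pi^*}\Big[D_h\big(z_h;\max\{\tau,\mathrm{Var}_hV^*_{h+1}\}\big)\,\Big|\,s_1=s\Big].$$
The divergence increases with $\sigma^2$, and $D_h(z;t\sigma^2)\le\sqrt t\,D_h(z;\sigma^2)$ for $t\ge1$. Hence $\mathcal B_\tau\le\sqrt\tau\,\mathcal B_1$.

If $\epsilon\le1/4$, the difference of the approximants for $V\equiv H$ and $V\equiv0$ takes values in $[H/2,3H/2]$. Inserting it in Definition 3.4 gives
$$D_h^2(z;\sigma^2)\ge\min\{\tau/(18K),\,H^2/8\}\quad\text{whenever }\sigma^2\ge\tau.\tag{2}$$
In particular, $\mathcal B_1\ge H/(5\sqrt K)$ on every such instance.

## 4 Algorithm

A *fit to $V$ at stage $h$* with variances $\sigma_k^2$ is a minimizer over $f\in\mathcal F_h$ of
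$$\sum_k\big(f(z_h^k)-r_h^k-V(s_{h+1}^k)\big)^2/\sigma_k^2,$$
and likewise on $\bar{\mathcal D}$. Like PNLSVI, Algorithm 1 uses such fits together with a width computation for the bonus.

> **Algorithm 1: Pessimistic value iteration with an error-dependent floor**
>
> **Input:** a guess $\epsilon_0\in[0,1/4]$, and $\kappa,\delta$.
>
> Set $\iota=\log(12HN^5/\delta)$, $\tau=1+K\epsilon_0^2/\iota$ and $\check V_{H+1}=\hat V_{H+1}=0$.
>
> *Variance estimation on $\bar{\mathcal D}$.* For $h=H,\dots,1$:
>
> 1. Let $\bar r_h,\bar f_h,\bar g_h$ be unweighted fits to $0$, $\check V_{h+1}$ and $\check V_{h+1}^2/H$. Set $\check V_h=\max_a[\bar f_h(\cdot,a)]_{[0,H]}$.
> 2. Set $\hat v_h=\big[H(\bar g_h-\bar r_h)-([\bar f_h-\bar r_h]_{[0,H]})^2\big]_{[0,H^2]}$ and $\hat\sigma_h^2=2\hat v_h+\tau$.
> 3. Set $b_h(z)=\max\{|u(z)|:u\in\mathcal U_h,\ \sum_ku(\bar z_h^k)^2/\hat\sigma_h^2(\bar z_h^k)\le261\iota\}$.
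>
> *Planning on $\mathcal D$.* For $h=H,\dots,1$:
>
> 4. Set $\zeta_h=\min\{H^2,\frac4{K\kappa}\sum_k\hat v_h(z_h^k)\}$ and $G_h=\{k:\hat v_h(z_h^k)\le\zeta_h\}$.
> 5. Let $\tilde f_h$ be the fit to $\hat V_{h+1}$ with variances $\hat\sigma_h^2(z_h^k)$. Let $f_h^\circ$ be the unweighted fit to $\hat V_{h+1}$ on $G_h$.
> 6. Set $f_h=\tilde f_h$ if $\sum_{k\in G_h}(\tilde f_h-f_h^\circ)(z_h^k)^2\le256\iota(2\zeta_h+\tau)$. Otherwise set $f_h=f_h^\circ$.
> 7. Set $\hat Q_h=[f_h-b_h-\epsilon_0]_{[0,H-h+1]}$ and $\hat V_h=\max_a\hat Q_h(\cdot,a)$.
>
> **Output:** the policy $\hat\pi$ that is greedy for $\hat Q$.

### 4.1 Variance Floor and Bonus

A completeness error $\epsilon$ contributes at most $K\epsilon^2/\tau$ to the weighted squared loss. The floor makes this at most $\iota$ whenever $\epsilon\le\epsilon_0$.

The bonus is computed from $\bar{\mathcal D}$ alone. Given that half, $\hat V_{h+1}$ ranges over at most $N$ functions, so no separate bonus class is needed.

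### 4.2 Trimmed Fallback

Step 4 discards at most $K\kappa/4$ samples. Coverage survives this removal however inaccurate the variance estimates are, so $f_h^\circ$ has bias $O(\epsilon/\sqrt\kappa)$ for every $\epsilon$. Step 6 accepts the weighted fit only if it agrees with this fallback.

## 5 Main Results

Recall that $\Gamma=\min\{H,\sqrt{H/\kappa}\}$. We begin with the upper bound.

**Theorem 5.1.** Consider an $\epsilon$-complete instance with $K\ge10^6H^4\iota/\kappa$. With probability at least $1-\delta$, Algorithm 1 satisfies the following for all $s$.

(a) If $\epsilon\le\epsilon_0$, then
$$\mathrm{SubOpt}(s)\le C\sqrt\iota\,\mathcal B_\tau(s)\le C\big(\sqrt\iota+\epsilon_0\sqrt K\big)\mathcal B_1(s).$$

(b) Whatever the value of $\epsilon$,
$$\mathrm{SubOpt}(s)\le\frac{CH}{\sqrt\kappa}\Big(\Gamma\sqrt{\iota/K}+\max\{\epsilon,\epsilon_0\}\Big).$$

For the lower bound and its corollaries, we work in the range
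$$H\ge6,\qquad\kappa\le10^{-5},\qquad N\ge K^{18},\qquad K\ge C_0H^4n/\kappa,\qquad 2K^{-2}\le\epsilon\le\sqrt\kappa,\tag{3}$$
where $C_0$ is a large absolute constant. The constants are not optimized. The condition on $N$ leaves room for a fine net, and for $\epsilon>\sqrt\kappa$ the bound in (b) is vacuous. Define
$$W(\epsilon)=\frac H{\sqrt\kappa}\Big(\Gamma\sqrt{n/K}+\epsilon\Big),\qquad R(B,\epsilon)=\min\big\{(\sqrt n+\epsilon\sqrt K)B,\ W(\epsilon)\big\}.$$

**Theorem 5.2.** Assume (3) and let $B\ge20H/\sqrt K$. There exist a nearly exact instance $I_0$, a finite family $\mathcal I_1$ of $\epsilon$-complete instances and a state $s$ such that every algorithm, possibly randomized, satisfies at least one of the following.

(i) On $I_0$, with probability at least $0.4$, both $\mathcal B_1(s)\le B$ and $\mathrm{SubOpt}(s)\ge cR(B,\epsilon)$.

(ii) On some member of $\mathcal I_1$, with probability at least $0.4$, both $\mathcal B_1(s)\le4H/\sqrt K$ and $\mathrm{SubOpt}(s)\ge cR(B,\epsilon)$.

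The instances have at most three actions. They share their states, rewards, behavior policy and function classes, all of which the algorithm may know.

Say that an algorithm *guarantees* a statement on a set of instances if, on each of them, the statement holds for all $s$ with probability at least $2/3$. The next three corollaries assume (3).

**Corollary 5.3 (minimax rate).** Let $B\ge20H/\sqrt K$. The infimum of the numbers $r$ for which some algorithm guarantees
$$\mathcal B_1(s)\le B\ \Longrightarrow\ \mathrm{SubOpt}(s)\le r$$
on all $\epsilon$-complete instances is $\Theta(R(B,\epsilon))$. Without a restriction on $\mathcal B_1$, it is $\Theta(W(\epsilon))$.

**Corollary 5.4 (threshold and adaptation).** Let $\rho\ge C$.

(a) If $\epsilon\le c\rho\sqrt{n/K}$, Algorithm 1 with $\epsilon_0=\epsilon$ guarantees $\mathrm{SubOpt}\le\rho\sqrt n\,\mathcal B_1$ on all $\epsilon$-complete instances.

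(b) If $\epsilon\ge C\rho\sqrt{n/K}$ and an algorithm guarantees $\mathrm{SubOpt}\le\rho\sqrt n\,\mathcal B_1+r$ on all $\epsilon$-complete instances, then $r\ge cW(\epsilon)$.

(c) Let $\epsilon\ge C\rho\sqrt{n/K}$, and suppose an algorithm guarantees $\mathrm{SubOpt}\le\rho\sqrt n\,\mathcal B_1$ on all nearly exact instances. Then for some $\epsilon$-complete instance and state $s$, with probability at least $0.4$,
$$\mathcal B_1(s)\le4H/\sqrt K\qquad\text{and}\qquad\mathrm{SubOpt}(s)\ge cW(\epsilon).$$

**Remark 5.5.** On the instance in (c), Algorithm 1 with $\epsilon_0=\epsilon$ has error $O(H\epsilon)$. For constant $\rho$, not knowing $\epsilon$ therefore costs a factor of order $\Gamma/\sqrt\kappa$ at the threshold. Theorem 5.1(b) shows that it need not cost more. Since $\mathcal B_\tau\le\sqrt\tau\,\mathcal B_1$, part (b) also shows that the floor in Theorem 5.1(a) must be at least of order $K\epsilon^2/n$.

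**Corollary 5.6 (trade-off).** Let $\rho,A\ge C$, and consider the bound
$$\mathrm{SubOpt}(s)\le\rho\sqrt{\log N}\,\mathcal B_1(s)+A\,\frac{H\epsilon}{\sqrt\kappa}.$$
If it can be guaranteed on $\epsilon$-complete instances for every $\epsilon$ in (3), even by algorithms that know $\epsilon$, then $\rho A\ge c\Gamma$. If $\rho A\ge C\Gamma$, Algorithm 1 guarantees it for every $\epsilon$ with a single choice of $\epsilon_0$.

For $\kappa\le1/H$, keeping $\rho$ constant thus forces a misspecification term of order $H^2\epsilon/\sqrt\kappa$. The last theorem shows that a gap requires neither a nonconvex class nor poor overlap.

**Theorem 5.7.** Let $H\ge6$, $K\ge H^4$ and $\eta\in[H^{-1/2},1]$. There is a family of instances with three states, two actions and the uniform behavior policy, such that:

- each $\mathcal F_h$ is a net in a linear space of dimension at most three;
- $d_h^\mu(z)\ge1/16$ for all $h$ and $z$;
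- completeness holds with $\epsilon=\eta\sqrt{H/K}$.

For every algorithm there are a member and a state $s$ for which, with probability greater than $1/3$,
$$\mathcal B_1(s)\le\frac{12H}{\eta\sqrt K}\qquad\text{and}\qquad\mathrm{SubOpt}(s)\ge\frac{H^{3/2}}{6400\sqrt K}.$$

At $\eta=H^{-1/4}$, the error exceeds $\mathcal B_1+H\epsilon$ by a factor of order $H^{1/4}$.

## 6 Key Techniques

### 6.1 Moving the Completeness Error into the Weights

Put $\alpha=\sqrt{\iota/(K\kappa)}$. One lemma handles all regressions in Algorithm 1. An infinite variance means that the sample is discarded.

**Lemma 6.1.** Fix a stage $h$ and one half of the data, and condition on its pairs $z^1,\dots,z^K$ at that stage. Fix $V:\mathcal S\to[0,H]$, numbers $0<t\le\omega^2$ and variances $\sigma_k^2\in[t,\infty]$. Put $S(u)=\sum_ku(z^k)^2/\sigma_k^2$. Suppose that

1. $\mathrm{Var}_hV(z^k)\le\sigma_k^2$ for all $k$;
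2. $K\epsilon^2\le t\iota$ and $H\alpha\omega\le t$;
3. $\|u\|_\infty\le2\alpha\omega\sqrt{S(u)/\iota}$ for all $u\in\mathcal U_h$.

With probability at least $1-Ne^{-\iota}$, every fit $f$ to $V$ with these variances satisfies
$$S(f-f_V)\le64\iota\qquad\text{and}\qquad\|f-\mathcal T_hV\|_\infty\le17\alpha\omega.$$

The trimmed fit does not change when its variances are rescaled. We may therefore apply the lemma to it at a scale that depends on the unknown $\epsilon$.

### 6.2 Total Variance under the Behavior Policy

The factor $\Gamma$ comes from a variant of the total-variance argument of Azar et al. (2013).

**Lemma 6.2.** Every policy $\mu$ satisfies $\mathbb E_\mu\sum_h\mathrm{Var}_hV^*_{h+1}(z_h)\le H^2$.

The mean variance at a typical stage is thus at most $H$. After a $\kappa/4$ fraction of the samples is trimmed, the remaining variances at such a stage are $O(\min\{H^2,H/\kappa\})=O(\Gamma^2)$.

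### 6.3 Erasing a Low-Variance Signal

In the hard instances, the learner must decide whether a risky action is dangerous. The function class predicts two signs of danger. One is a pattern in high-variance transitions, hidden among about $\sqrt N$ orthogonal patterns. It provides uniform coverage but is too weak to detect.

The other sign is a small shift at a zero-variance pair, which makes the weighted divergence small. When the shift is at most $\epsilon$, the true MDP can omit it. The safe and dangerous environments then produce almost the same data.

## 7 Conclusion and Future Work

We determined how the variance-weighted $D^2$ bound must depend on the completeness error. It tolerates errors up to order $\sqrt{\log N/K}$, and beyond that level the error belongs in the variance floor. Our optimality statements are minimax over level sets of $\mathcal B_1$, and we do not claim optimality for each individual class. It remains open whether the same rates hold below the burn-in, and what the exact dimension dependence is for linear classes.

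## A Comparison of Guarantees

Logarithmic factors are omitted. Here $d$ is the feature dimension and $N_b$ is the size of the bonus class.

| Work | Class | Error $\epsilon$ for which (1) is proved | Burn-in | Lower bound in $\epsilon$ |
|---|---|---|---|---|
| Xiong et al. (2023) | Linear | $0$ | $d^2H^6/\kappa$ | None |
| Di et al. (2024) | General | $\log N/(KH)$ | $H^6\log(NN_b)/\kappa^2$ | None |
| This paper | General | $\sqrt{\log N/K}$ | $H^4\log N/\kappa$ | Matching |

## B Analysis of the Estimators

### B.1 Proof of Lemma 6.1

Let $\xi_k=V(s^k_{h+1})-P_hV(z^k)$ and $M(u)=\sum_k\xi_ku(z^k)/\sigma_k^2$. Conditionally on the pairs, the summands are independent and centered. Their total variance is at most $S(u)$. By conditions 2 and 3, each is bounded in absolute value by $H\|u\|_\infty/t\le2\sqrt{S(u)/\iota}$.

Lemma F.1(a) and a union bound give $M(u)\le3\sqrt{\iota S(u)}$ for all $u\in\mathcal F_h-f_V$, with the stated probability. For $u=f-f_V$, optimality of $f$ and the Cauchy–Schwarz inequality yield
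$$S(u)\le2M(u)+2\sum_k\frac{(\mathcal T_hV-f_V)(z^k)\,u(z^k)}{\sigma_k^2}\le6\sqrt{\iota S(u)}+2\sqrt{\frac{K\epsilon^2}{t}S(u)}\le8\sqrt{\iota S(u)}.$$
Hence $S(u)\le64\iota$ and $\|u\|_\infty\le16\alpha\omega$. Finally, $\epsilon\le\sqrt{t\iota/K}\le\alpha\omega$. ∎

### B.2 Proof of Lemma 6.2

Let $U_h=H-V_h^*\in[0,H]$. Rewards are nonnegative, so $P_hU_{h+1}(s,a)\ge U_h(s)\ge0$ for every action. Therefore
$$\mathrm{Var}_hV^*_{h+1}(z_h)\le P_hU_{h+1}^2(z_h)-U_h(s_h)^2.$$
After taking expectations, the sum telescopes to at most $H^2$. ∎

### B.3 The Good Event

In the setting of Theorem 5.1 we have $H^2\alpha\le10^{-3}$. Define
$$\tau_1=1+K\max\{\epsilon,\epsilon_0\}^2/\iota,\qquad\omega_h=\sqrt{2\zeta_h+\tau_1}\le2H\sqrt{\tau_1}.$$
Let $S_h(u)$ and $\bar S_h(u)$ be the sums of $u^2/\hat\sigma_h^2$ over the stage-$h$ pairs of $\mathcal D$ and $\bar{\mathcal D}$. We use five events.

**(E1)** On each half, $\sum_ku(z_h^k)^2\ge K\kappa\|u\|_\infty^2/2$ for all $h$ and $u\in\mathcal U_h$. By Lemma F.1(b), this fails with probability at most $2HN^2e^{-\iota}$.

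**(E2)** For all $h$ and $u\in\mathcal U_h$ with $\|u\|_\infty^2\le\tau$,
$$S_h(u)\le4\bar S_h(u)+5\iota\qquad\text{and}\qquad\bar S_h(u)\le4S_h(u)+5\iota.$$
The summands lie in $[0,1]$, and $\hat\sigma_h^2$ is determined by a triple in $\mathcal F_h^3$. Applying Lemma F.1(c) to every triple and every $u$ bounds the failure probability by $4HN^5e^{-\iota}$.

**(E3)** $\sum_{h,k}\mathrm{Var}_hV^*_{h+1}(z_h^k)\le3KH^2$. Each episode contributes at most $H^3$. By Lemmas 6.2 and F.1(c), the sum is at most $2KH^2+H^3\iota\le3KH^2$, except with probability $e^{-\iota}$.

**(E4)** On $\bar{\mathcal D}$, with $\sigma_k^2=t=\omega^2=H^2$, the conclusion of Lemma 6.1 holds for every possible target in Step 1 that meets its hypotheses. There are at most $3N$ targets per stage, so this fails with probability at most $3HN^2e^{-\iota}$.

**(E5)** On $\mathcal D$, the conclusion of Lemma 6.1 holds whenever its hypotheses do, for every possible $\hat V_{h+1}$, with $\omega=\omega_h$ and either of the following choices:

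- *weighted:* $t=\tau$ and $\sigma_k^2=\hat\sigma_h^2(z_h^k)$;
- *trimmed:* $t=\omega_h^2$, with $\sigma_k^2=\omega_h^2$ on $G_h$ and $\sigma_k^2=\infty$ elsewhere.

Given $\bar{\mathcal D}$, there are at most $N$ possible targets per stage, and both choices depend only on the stage-$h$ pairs. Thus (E5) fails with probability at most $2HN^2e^{-\iota}$.

The failure probabilities sum to at most $12HN^5e^{-\iota}=\delta$. We assume all five events through Appendix C.

By Markov's inequality, at most $K\kappa/4$ indices lie outside $G_h$. With (E1), this gives
$$\sum_{k\in G_h}u(z_h^k)^2\ge K\kappa\|u\|_\infty^2/4\qquad\text{for all }u\in\mathcal U_h.\tag{4}$$
Since $\hat\sigma_h^2\le\omega_h^2$ on $G_h$, condition 3 of Lemma 6.1 holds for both choices in (E5).

### B.4 The Variance Estimator and the Bonus

**Lemma B.1.** If $V:\mathcal S\to[0,H]$ and $\|V-V^*_{h+1}\|_\infty\le\sqrt{\tau_1}/4$, then $\mathrm{Var}_hV\le2\hat v_h+\tau_1$. If $\tau_1<H^2$, then also $\hat v_h\le2\mathrm{Var}_hV^*_{h+1}+1$.

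*Proof.* The first claim is trivial when $\tau_1\ge H^2$. Otherwise $K\epsilon^2\le H^2\iota$, so by (E1) and (E4) each fit in Step 1 is within $17H\alpha$ of its backup. Backward induction gives $\|\check V_h-V_h^*\|_\infty\le17H^2\alpha\le1/4$.

Moreover, $H(\bar g_h-\bar r_h)$ is within $34H^2\alpha$ of $P_h\check V_{h+1}^2$, and $[\bar f_h-\bar r_h]_{[0,H]}$ is within $34H\alpha$ of $P_h\check V_{h+1}$. Hence
$$|\hat v_h-\mathrm{Var}_h\check V_{h+1}|\le102H^2\alpha\le1/4.$$
The inequality $\mathrm{Var}(X+Y)\le2\mathrm{Var}X+2\|Y\|_\infty^2$ now gives
$$\mathrm{Var}_hV\le2\hat v_h+\tfrac12+\tfrac{\tau_1}2,\qquad\hat v_h\le2\mathrm{Var}_hV^*_{h+1}+\tfrac18+\tfrac14.\qquad∎$$

**Lemma B.2.** If $u\in\mathcal U_h$ and $S_h(u)\le64\iota$, then $|u|\le b_h$ pointwise. Furthermore, $b_h\le65\alpha\omega_h$ and $b_h\le33\sqrt\iota\,D_h(\cdot\,;\hat\sigma_h^2)$.

*Proof.* We have $\hat\sigma_h^2\le3H^2\tau$. If either $S_h(u)$ or $\bar S_h(u)$ is at most $261\iota$, then (E1) gives $\|u\|_\infty^2\le1566H^2\alpha^2\tau\le\tau$, so (E2) applies.

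Thus $S_h(u)\le64\iota$ implies $\bar S_h(u)\le261\iota$, which proves the first claim. Conversely, every $u$ feasible in Step 3 has $S_h(u)\le1049\iota$. The two bounds follow from (4) and Definition 3.4. ∎

## C Proof of Theorem 5.1

**Uniform error.** We prove by backward induction that
$$\|\hat Q_h-\mathcal T_h\hat V_{h+1}\|_\infty\le115\alpha\omega_h.\tag{5}$$
If (5) holds at all later stages, then
$$\|\hat V_{h+1}-V^*_{h+1}\|_\infty\le230H^2\alpha\sqrt{\tau_1}\le\sqrt{\tau_1}/4.$$
Lemma B.1 therefore gives
$$\mathrm{Var}_h\hat V_{h+1}\le2\hat v_h+\tau_1.\tag{6}$$
On $G_h$, the right side is at most $\omega_h^2$. Also $K\epsilon^2\le\omega_h^2\iota$ and $H\alpha\le1\le\omega_h$. The trimmed case of (E5) applies, so $\|f_h^\circ-\mathcal T_h\hat V_{h+1}\|_\infty\le17\alpha\omega_h$.

Step 6 and (4) ensure $\|f_h-f_h^\circ\|_\infty\le32\alpha\omega_h$. Further, $b_h\le65\alpha\omega_h$ and $\epsilon_0\le\alpha\omega_h$. Clipping cannot increase the error, because $\mathcal T_h\hat V_{h+1}\in[0,H-h+1]$. This proves (5).

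**Part (b).** By (5), $\hat V_1$ is within $115\alpha\sum_h\omega_h$ of both $V_1^*$ and $V_1^{\hat\pi}$.

If $\tau_1\ge H^2$, then $\omega_h\le\sqrt{3\tau_1}$. Otherwise, Lemma B.1 and (E3) give $\sum_h\zeta_h\le28H^2/\kappa$. Together with $\zeta_h\le H^2$ and the Cauchy–Schwarz inequality, this yields $\sum_h\sqrt{\zeta_h}\le6H\Gamma$. In both cases,
$$\mathrm{SubOpt}(s)\lesssim H\alpha(\Gamma+\sqrt{\tau_1})\lesssim H\Gamma\alpha+H\max\{\epsilon,\epsilon_0\}/\sqrt\kappa.$$

**Part (a).** Now $\tau_1=\tau$. The weighted case of (E5) applies by (6), since $K\epsilon^2\le\tau\iota$ and $H\alpha\omega_h\le2H^2\alpha\sqrt\tau\le\tau$.

Let $f_V$ be the approximant for $V=\hat V_{h+1}$. In the Euclidean norm on $G_h$, both $\tilde f_h$ and $f_h^\circ$ are within $8\omega_h\sqrt\iota$ of $f_V$. Hence Step 6 accepts $\tilde f_h$. Lemma B.2 gives $|\tilde f_h-f_V|\le b_h$, and consequently
$$0\le\mathcal T_h\hat V_{h+1}-\hat Q_h\le2(b_h+\epsilon_0).$$
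The left inequality gives $\hat V_h\le V_h^{\hat\pi}$ by induction. Unrolling the right inequality along $\pi^*$ then gives
$$\mathrm{SubOpt}(s)\le V_1^*(s)-\hat V_1(s)\le2\sum_h\mathbb E_{\pi^*}[b_h(z_h)+\epsilon_0\mid s_1=s].$$

We have $\hat\sigma_h^2\le7\max\{\tau,\mathrm{Var}_hV^*_{h+1}\}$. This follows from Lemma B.1 when $\tau<H^2$, and from $\hat v_h\le H^2$ otherwise. By Lemma B.2, the bonus terms sum to at most $C\sqrt\iota\,\mathcal B_\tau(s)$. Finally, (2) and $\iota\tau\ge K\epsilon_0^2$ give $H\epsilon_0\le5\sqrt\iota\,\mathcal B_\tau(s)$. ∎

## D Proof of the Lower Bounds

### D.1 A Common Construction

**States and rewards.** There is a dead state $\bot$, a calm state $s_\circ$, and exposed states $i\in[m]$. The calm and exposed states are called *live*. Let $\nu$ put mass $1/2$ on $s_\circ$ and $1/(2m)$ on each $i$.

Put $J=\lfloor H/2\rfloor$, so that $J-1\ge H/4$. The reward is $1$ at live states in stages $h>J$, and $0$ otherwise. The actions are $\mathsf{safe}$, $\mathsf{risky}$ and possibly $\mathsf{probe}$.

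**Transitions.** From $z$ at stage $h$, the next state is $\bot$ with probability $p_h(z)$, and is otherwise drawn from $\nu$. Always $p_h(\bot,\cdot)=1$ and $p_h(s_\circ,\cdot)=0$. For $h>J$, also $p_h(i,\cdot)=0$. For $h\le J$,
$$p_h=p^0+\gamma\psi_h,\qquad\psi_h\in\Psi\cup\{0\}.$$
Here $0<\gamma\le1/H$, and the baseline $p^0$ satisfies $p^0(i,\mathsf{safe})\le1/H$. Each $\psi\in\Psi$ vanishes at $s_\circ$ and $\bot$, and has $\psi(i,\mathsf{safe})=0$ and $\psi(i,\mathsf{risky})=1$.

**Behavior.** Episodes start from $\frac12\delta_\bot+\frac12\nu$. At $\bot$ and $s_\circ$, the behavior policy plays $\mathsf{safe}$ and $\mathsf{risky}$ with equal probability. We require that its one-step death probability from a state drawn from $\nu$ be at most $1/H$.

**Classes.** Fix $\eta\in[0,1]$, and let $e$ be the indicator of $(\bot,\mathsf{risky})$. For $h\le J$, let
$$\mathcal G_h=\{(1-p^0)v_1+p^0v_0+\beta(\psi-\eta e):\ v_0,v_1,\beta\in\mathbb R,\ \psi\in\Psi\}.$$
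For $h>J$, let $\mathcal G_h$ consist of the functions that depend only on whether the state is live. Let $\mathcal F_h$ be a maximal $K^{-2}$-separated subset, in the supremum norm, of the $[0,H+1]$-valued members of $\mathcal G_h$.

The three *anchors* are the state $s_\circ$ (with any action) and the pairs $(\bot,\mathsf{safe})$ and $(\bot,\mathsf{risky})$. A pair is *ordinary* unless $h\le J$ and it has the form $(i,\mathsf{risky})$ or $(i,\mathsf{probe})$. In this appendix, $D_h$ uses the variances $\max\{1,\mathrm{Var}_hV^*_{h+1}\}$.

**Lemma D.1.** Let $H\ge6$ and $K\ge H^4$.

(a) $|\mathcal F_h|\le|\Psi|K^9$. Completeness holds with error $\eta\gamma H+K^{-2}$, and with error $K^{-2}$ if all $\psi_h=0$. The same is true for normalized second moments.

(b) At every stage, each anchor has probability at least $1/8$. For $u\in\mathcal U_h$, let $x$ be the largest value of $|u|$ on the anchors. Then $|u|\le x$ at ordinary pairs, and $|u(i,\mathsf{risky})|\le3x/\eta$ if $\eta>0$.

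(c) With probability at least $1-3He^{-K/64}$, for all $h$ we have $D_h\le4/\sqrt K$ at ordinary pairs, and $D_h(i,\mathsf{risky})\le12/(\eta\sqrt K)$ if $\eta>0$.

(d) Let $d_h(\pi)$ be the death probability of $\pi$ at stage $h$ from a state drawn from $\nu$, and let $d_h^*=\min_\pi d_h(\pi)$. Suppose $e_h\ge0$ and $d_h^*+e_h\le\min\{d_h(\pi),1/H\}$ for $2\le h\le J$. Then
$$V_1^*(s_\circ)-V_1^\pi(s_\circ)\ge\frac H4\sum_{h=2}^Je_h.$$

*Proof.* (a) Each $\mathcal G_h$ is a union of at most $|\Psi|$ spaces of dimension at most three. A volume bound gives at most $(1+2(H+1)K^2)^3\le K^9$ separated points in each.

Let $h\le J$, $v_1=\mathbb E_\nu V$, $v_0=V(\bot)$ and $\beta=\gamma(v_0-v_1)$. Then
$$\mathcal T_hV=(1-p^0)v_1+p^0v_0+\beta\psi_h.$$
If $\psi_h=0$, this belongs to $\mathcal G_h$. Otherwise, subtracting $\beta\eta e$ gives a member of $\mathcal G_h$ at distance at most $\eta\gamma H$. The one changed value is a convex combination of $v_0$ and $v_1$, so it remains in range.

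For $h\le J$, the normalized second moment is the backup of $V^2/(H+1)$. For $h>J$, both the backup and the normalized second moment are $[0,H+1]$-valued members of $\mathcal G_h$.

(b) At each stage the behavior policy is dead with probability at least $1/2$, and live with probability at least $\frac12(1-J/H)\ge\frac14$. Given that it is live, its state has law $\nu$. This proves the first claim.

For $h\le J$, write
$$u=(1-p^0)v_1+p^0v_0+\beta(\psi-\eta e)-\beta'(\psi'-\eta e).\tag{7}$$
Its anchor values are $v_1$, $v_0$ and $v_0-\eta(\beta-\beta')$. Every ordinary value is an anchor value or a convex combination of $v_0$ and $v_1$. At $(i,\mathsf{risky})$, one adds $\beta-\beta'$ to such a combination, and $|\beta-\beta'|\le2x/\eta$. The case $h>J$ is immediate.

(c) The values of $V^*_{h+1}$ at live states differ by at most $H\max_ip^0(i,\mathsf{safe})\le1$. Thus the variance at each anchor is at most one. By Lemma F.1(b), every anchor occurs at least $K/16$ times at every stage, with the stated probability. The denominator in Definition 3.4 is then at least $Kx^2/16$. Now apply (b).

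(d) We have $V_1^\pi(s_\circ)=(H-J)\prod_{h=2}^J(1-d_h(\pi))$. Telescope the difference $\prod(1-d_h^*)-\prod(1-d_h^*-e_h)$. Each $e_h$ is multiplied by at least $(1-1/H)^J\ge1/2$, and $H-J\ge H/2$. ∎

### D.2 Proof of Theorem 5.2

**Parameters.** Set $p^0(i,\mathsf{risky})=0$ and $p^0(i,\mathsf{safe})=\gamma/2$. The instance $I_0$ has all $\psi_h=0$. The family $\mathcal I_1$ consists of all choices $\psi_1,\dots,\psi_J\in\Psi$. Define
$$g=\frac{B\sqrt K}{20H}\ge1,\qquad\ell_*=\frac{\Gamma}{200\sqrt\kappa}\ge1,$$
and choose the parameters as follows.

| Case | Range of $\epsilon$ | $\ell$ | $\eta$ | $H\gamma$ |
|---|---|---|---|---|
| I | $\epsilon\le\sqrt{n/K}$ | $\min\{g,\ell_*\}$ | $0$ | $\ell\sqrt{n/(8K)}$ |
| II | $\sqrt{n/K}<\epsilon\le\Gamma\sqrt{n/K}$ | $\ell_*$ | $1/g$ | $\min\{\ell\sqrt{n/(8K)},\ \epsilon/(2\eta)\}$ |
| III | $\epsilon>\Gamma\sqrt{n/K}$ | unused | $\max\{1/g,9\sqrt\kappa\}$ | $\epsilon/(2\eta)$ |

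By (3), $\gamma\le1/H$ in every case. In the three cases respectively, $H^2\gamma$ is at least a constant times
$$\min\{\sqrt nB,W(0)\},\qquad\min\{\epsilon\sqrt KB,W(0)\},\qquad\min\{\epsilon\sqrt KB,H\epsilon/\sqrt\kappa\}.$$
Each of these is at least $R(B,\epsilon)/2$ in its own range. Hence
$$H^2\gamma\gtrsim R(B,\epsilon).\tag{8}$$

In Case III, take $m=1$, omit $\mathsf{probe}$, and let the behavior policy play $\mathsf{safe}$ at the exposed state. Then $|\Psi|=1$.

In Cases I and II, let $m\in(\sqrt N/2,\sqrt N]$ be a power of two, and set
$$w=\tfrac13\min\{1,\sqrt H/\ell,H^2/\ell^2\},\qquad q=w\ell^2/H^2,\qquad p^0(i,\mathsf{probe})=q.$$
The set $\Psi$ has one member for each row $\mathbf c\in\{\pm1\}^m$ of a Hadamard matrix, with $\psi(i,\mathsf{probe})=c_i$. At exposed states, the behavior policy plays $\mathsf{probe}$ with probability $w$ and $\mathsf{safe}$ otherwise.

Since $1\le\ell\le\ell_*$, we have
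$$w\ge64\kappa,\qquad q\le\tfrac13,\qquad wq\le\tfrac1{9H},\qquad w\ell^2\ge\tfrac13,\qquad w\ell\ge\tfrac{\sqrt\kappa}3.$$
The last inequality and $\sqrt{n/K}\le\sqrt\kappa/H^2$ give $q\ge2\gamma$. All transition probabilities are therefore valid. The behavior death probability is at most $\gamma/4+wq\le1/H$ in Cases I and II, and it equals $\gamma/4$ in Case III.

In all cases, Lemma D.1(a) gives $|\mathcal F_h|\le\sqrt NK^9\le N$. It also shows that $I_0$ is nearly exact and that the members of $\mathcal I_1$ are complete with error $\epsilon/2+K^{-2}\le\epsilon$.

**Coverage.** For $h>J$, Lemma D.1(b) gives coverage $1/8$. In Case III it gives coverage $\eta^2/72\ge\kappa$ at all stages.

In Cases I and II, let $h\le J$ and write $u$ as in (7), with $\beta'=0$ if $\psi=\psi'$. Put $y^2=m^{-1}\sum_iu(i,\mathsf{probe})^2$. Orthogonality of the rows and the triangle inequality give $\sqrt{\beta^2+\beta'^2}\le x+y$. Therefore $\|u\|_\infty\le x+\sqrt2(x+y)$, and
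$$\|u\|_\infty^2\le8(x^2+y^2).\tag{9}$$
It follows that
$$\mathbb E_{d_h^\mu}[u^2]\ge\frac{x^2+wy^2}8\ge\frac w{64}\|u\|_\infty^2\ge\kappa\|u\|_\infty^2.$$

**Divergence.** On $\mathcal I_1$, the unique optimal action at exposed states for $h\le J$ is $\mathsf{safe}$. So $\pi^*$ visits only ordinary pairs, and Lemma D.1(c) gives $\mathcal B_1(s_\circ)\le4H/\sqrt K$.

On $I_0$, the optimal action there is $\mathsf{risky}$. In Cases II and III, the same lemma gives $\mathcal B_1(s_\circ)\le12Hg/\sqrt K\le B$.

For $I_0$ in Case I, the truncated variance at an exposed probe is at most $\max\{1,qH^2\}\le3w\ell^2$. For $h\le J$ and nonzero $u\in\mathcal U_h$, consider
$$X_k=\frac{u(z_h^k)^2}{\|u\|_\infty^2}\Big(\mathbb 1\{z_h^k\text{ is an exposed probe}\}+w\,\mathbb 1\{z_h^k\text{ is an anchor}\}\Big)\in[0,1].$$
By (9), $\mathbb EX_k\ge w/64$. Thus $\sum_kX_k\ge Kw/128$ for all $h$ and $u$, except with probability $HN^2e^{-K\kappa/8}$. The denominator in Definition 3.4 is then at least
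$$\frac{\|u\|_\infty^2}{3w\ell^2}\sum_kX_k\ge\frac{K\|u\|_\infty^2}{384\ell^2}.$$
Together with Lemma D.1(c) for $h>J$, this gives $\mathcal B_1(s_\circ)\le20H\ell/\sqrt K\le B$.

By (3), the relevant divergence bound fails with probability at most $0.05$ on each instance.

**Indistinguishability.** Let $\mathbb P_0$ be the law of the data under $I_0$, and let $\mathbb P_1$ be the uniform mixture over $\mathcal I_1$. The behavior policy never plays $\mathsf{risky}$ at an exposed state. In Case III, this gives $\mathbb P_0=\mathbb P_1$.

In Cases I and II, take two members of $\mathcal I_1$ with rows $(\mathbf c_h)$ and $(\mathbf c'_h)$. Let $L$ and $L'$ be their one-episode likelihood ratios relative to $I_0$. At a probe we use the identity
$$\frac{pp'}q+\frac{(1-p)(1-p')}{1-q}=1+\frac{(p-q)(p'-q)}{q(1-q)}.$$
Given the earlier history and survival to stage $h$, the stage-$h$ state is a fresh draw from $\nu$. Under $I_0$, the conditional mean of the stage-$h$ factor of $LL'$ is therefore
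$$1+\frac w2\cdot\frac{\gamma^2\langle\mathbf c_h,\mathbf c_h'\rangle}{mq(1-q)}\le\exp\Big(\frac{w\gamma^2}q\,\mathbb 1\{\mathbf c_h=\mathbf c_h'\}\Big).$$
After death the factor equals one. Iterated conditioning bounds $\mathbb E_0[LL']$ by the product of these exponentials.

There are $2K$ independent episodes, and $2Kw\gamma^2/q=2KH^2\gamma^2/\ell^2\le n/4$. Averaging over independent uniform rows gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\big(1+N^{1/4}/m\big)^J\le\exp(HN^{-1/4})\le1.01.$$
By Lemma F.2, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le0.05$.

**Suboptimality.** Let $x_h$ be the probability that $\hat\pi$ plays $\mathsf{risky}$ at stage $h$ in a uniformly random exposed state. In every instance, $\mathsf{probe}$ has death probability at least $\gamma$. Lemma D.1(d) thus applies with

- $d_h^*=0$ and $e_h=(1-x_h)\gamma/4$ on $I_0$;
- $d_h^*=\gamma/4$ and $e_h=x_h\gamma/4$ on $\mathcal I_1$.

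Let $E$ be the event $\sum_{h=2}^Jx_h\le(J-1)/2$. Then $\mathrm{SubOpt}(s_\circ)\ge H^2\gamma/128$ on $E$ under $I_0$, and on $E^c$ under every member of $\mathcal I_1$.

Since $\mathbb P_0(E)+\mathbb P_1(E^c)\ge0.95$, the relevant event has probability at least $0.475$ under $I_0$ or under some member of $\mathcal I_1$. Intersecting it with the divergence bound and using (8) completes the proof. ∎

### D.3 Proof of Theorem 5.7

Use the construction of Appendix D.1 with $m=1$, no probe, and the uniform behavior policy. Set
$$\gamma=\frac1{10\sqrt{HK}},\qquad p^0(1,\mathsf{safe})=\frac1H,\qquad p^0(1,\mathsf{risky})=\frac1H-\frac\gamma2.$$
Let $\psi_h=\theta_h\psi$, where $\theta\in\{0,1\}^J$ and $\psi$ is the unique member of $\Psi$.

For $h\le J$, the exposed death probabilities lie in $[1/(2H),3/(2H)]$. So every policy has $d_h(\pi)\le1/H$, and every pair has behavior probability at least $1/16$. By Lemma D.1(a), the completeness error is at most $\eta\gamma H+K^{-2}\le\epsilon$. By Lemma D.1(c), the claimed bound on $\mathcal B_1(s_\circ)$ holds with probability at least $0.95$.

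We now apply Assouad's method. An episode visits $(1,\mathsf{risky})$ at stage $h$ with probability at most $1/8$. By Lemma F.2 and the chain rule, flipping $\theta_h$ changes the law of the data by KL divergence at most
$$2K\cdot\tfrac18\cdot4H\gamma^2=0.01,$$
and hence by total variation at most $0.071$.

Let $y_h$ be the probability that $\hat\pi$ plays the worse action at state $1$ in stage $h$. Flipping $\theta_h$ exchanges the better and worse actions, so $\mathbb Ey_h\ge0.46$ for uniform $\theta$. The average of $y_2,\dots,y_J$ lies in $[0,1]$. It is therefore at least $0.1$ with probability at least $0.4$, and the same holds for some fixed $\theta$.

On that event, Lemma D.1(d) with $e_h=y_h\gamma/4$ gives $\mathrm{SubOpt}(s_\circ)\ge H^2\gamma/640$. Both conclusions hold with probability at least $0.35$. ∎

## E Proof of the Corollaries

Take $\delta=1/3$. Under (3), $\iota\le6n$ and Theorem 5.1 applies. Let $c_1$ be the constant in Theorem 5.2.

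**Corollary 5.3.** For the upper bound, apply both parts of Theorem 5.1 with $\epsilon_0=\epsilon$. For the lower bound, both alternatives of Theorem 5.2 have $\mathcal B_1(s)\le B$ and probability greater than $1/3$. The unrestricted statement follows from Theorem 5.1(b) and from taking $B$ large in Theorem 5.2. ∎

**Corollary 5.4.** Part (a) follows from Theorem 5.1(a). For the other parts, apply Theorem 5.2 with
$$B=\frac{W(\epsilon)}{\epsilon\sqrt K}\ge\frac H{\sqrt{K\kappa}}\ge\frac{20H}{\sqrt K}.$$
Then $R(B,\epsilon)=W(\epsilon)$. If $\epsilon\ge(2/c_1)\rho\sqrt{n/K}$, then $\rho\sqrt nB\le c_1W(\epsilon)/2$.

In (b), either alternative forces $r\ge c_1W(\epsilon)/2$. In (c), the assumed guarantee excludes alternative (i), so (ii) holds. ∎

**Corollary 5.6.** For necessity, we may assume $\rho\le\Gamma$. Then $\epsilon=(2/c_1)\rho\sqrt{n/K}$ lies in the range (3) when $C_0$ is large. Corollary 5.4(b) gives
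$$\frac{AH\epsilon}{\sqrt\kappa}\gtrsim H\Gamma\sqrt{\frac n{K\kappa}},$$
that is, $\rho A\gtrsim\Gamma$.

For sufficiency, take $\epsilon_0=c\min\{\rho,\Gamma\}\sqrt{n/K}$ with $c$ small. If $\epsilon\le\epsilon_0$, Theorem 5.1(a) gives $\mathrm{SubOpt}\le\rho\sqrt n\,\mathcal B_1$. If $\epsilon>\epsilon_0$, Theorem 5.1(b) gives
$$\mathrm{SubOpt}\lesssim\max\{1,\Gamma/\rho\}\,\frac{H\epsilon}{\sqrt\kappa}.$$
The hypotheses on $A$ complete the proof. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Bernstein and Chernoff bounds; see Boucheron et al., 2013).** Let $X$ be a sum of independent random variables, and let $\iota>0$.

(a) If the summands are centered, bounded by $L$ in absolute value, and have total variance at most $v$, then $\mathbb P(X>\sqrt{2v\iota}+\frac23L\iota)\le e^{-\iota}$.

(b) If the summands lie in $[0,1]$, then $\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$.

(c) If the summands lie in $[0,1]$, then each of the inequalities $X\le2\mathbb EX+\iota$ and $\mathbb EX\le2X+2\iota$ holds with probability at least $1-e^{-\iota}$.

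Part (c) is Markov's inequality applied to $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$.

**Lemma F.2 (see Tsybakov, 2009, Chapter 2).** For any two probability laws, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For $q\in(0,1)$,
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.$$
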